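# Deeper Is Safer: Exact Worst-Case Risk of In-Context Learning in Linear Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is reliable only if it survives a change in the distribution of tasks. Zhang, Zhang and Liu (2026) proposed an upper bound on the worst-case risk of one-layer linear attention over a Wasserstein ball of radius $\rho$. We compute this risk exactly, at every depth $L$, for every global minimizer of the pretraining loss in a sufficiently wide model. The adversary adds $\kappa(2M\rho+\rho^2)$ to the nominal risk, where $M^2$ is the second moment of the nominal tasks. The sensitivity $\kappa$ is the sum of a term due to the pretraining prior and a floor due to depth. For $N>d$ examples in dimension $d$, we determine the floor within a factor $\sqrt{\min(3^L,d)}$. When $N\gg d+3^L$, it is doubly exponentially small in $L$. No depth-$L$ linear Transformer goes below this floor, whatever its width or training procedure. Consequently the safe radius cannot grow as the square root of the head dimension, and the optimal sample cost of an adversary is $\Theta(\rho^{4/(3^L-1)})$. We also show that pretraining with an inflated prior is exactly minimax optimal at each depth.

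## 1 Introduction

A pretrained Transformer can solve a new regression problem from examples placed in its prompt [1, 2]. For one layer of linear attention, the predictor that minimizes the pretraining loss is one step of gradient descent [3, 4, 5]. For deep models, the available results concern particular constructions, restricted weights or expressive power [6–11]. Zhang, Zhang and Liu [12] asked how a pretrained model behaves when an adversary moves the task distribution by $\rho$ in Wasserstein distance. For one layer with head dimension $m$, they state the bound

$$
\mathcal R_\rho(\theta^*)\le \mathcal L_{\mathbb Q_0}(\theta^*)+C_1\rho\sqrt{d/m}+\frac{\rho^2}{2\sqrt N}+O(1/N). \tag{1}
$$

They give no matching lower bound and leave deep models open.

**This work.** We replace (1) by an identity that holds at every depth. Put $k=(3^L-1)/2$, and let $\lambda$ be the ratio of noise variance to prior variance in pretraining. Every global minimizer in a sufficiently wide depth-$L$ model satisfies

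$$
\mathcal R_\rho(\theta^*)=\mathcal L_{\mathbb Q_0}(\theta^*)+\kappa\,(2M\rho+\rho^2),
\qquad
\kappa\le\prod_{i=0}^{k-1}\frac{d+1+2i}{N+2i}+\frac{32\lambda^2}{N^2},
$$

where the estimate assumes $N\ge 2d+14$. We prove nearly matching lower bounds for both terms. Two scaling laws follow.

- **Depth sets the safe radius.** The best achievable radius behaves like $\big(N/(d+k)\big)^{k/2}$, up to a constant in the base. Increasing $m$ cannot improve it.
- **Depth reduces the sample cost of an adversary.** A fixed worst-case risk requires $\Theta(\rho^{2/k})$ examples. This is $\rho^2$ for one layer, $\rho^{1/2}$ for two and $\rho^{2/13}$ for three.

Our lower bounds also show that (1) does not hold as stated (Section 3.5). Appendix A contains complete proofs, and Appendix B discusses related work and the origin of the tools.

## 2 Problem Formulation: Robust ICL at Arbitrary Depth

### 2.1 In-Context Regression

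A task is a vector $\beta\in\mathbb R^d$. Its examples are $x_i\sim\mathcal N(0,I_d)$ and $y_i=x_i^\top\beta+\eta_i$, with independent noise $\eta_i\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We collect $N$ examples in $X\in\mathbb R^{N\times d}$ and $y\in\mathbb R^N$, and write $S=X^\top X$.

A predictor $f(X,y,x)$ guesses the label of a fresh input $x$. Its squared-loss risks on a task $\beta$ and on a task distribution $\mathbb Q$ are

$$
r_f(\beta)=\sigma^2+\mathbb E\big[(f(X,y,x)-x^\top\beta)^2\mid\beta\big],
\qquad
\mathcal L_{\mathbb Q}(f)=\mathbb E_{\beta\sim\mathbb Q}\,r_f(\beta).
$$

Pretraining minimizes $\mathcal L_{\mathbb P}$ for $\mathbb P=\mathcal N(0,\sigma_\beta^2I_d)$. We set $\lambda=\sigma^2/\sigma_\beta^2$.

### 2.2 Wasserstein Shifts and the Safe Radius

The nominal distribution $\mathbb Q_0$ is any distribution with $M^2:=\mathbb E_{\mathbb Q_0}\|\beta\|^2<\infty$. It need not be Gaussian. Following [12], the worst-case meta-risk at radius $\rho>0$ is

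$$
\mathcal R_\rho(f)=\sup\{\mathcal L_{\mathbb Q}(f):\mathcal W_2(\mathbb Q,\mathbb Q_0)\le\rho\}.
$$

If $f$ has finite nominal risk, its safe radius $\rho_{\max}(\epsilon)$ is the supremum of the $\rho\ge0$ with $\mathcal R_\rho(f)\le\mathcal L_{\mathbb Q_0}(f)+\epsilon$.

### 2.3 Deep Linear Transformers

The tokens are $z_i=(x_i,y_i)$ for $i\le N$ and $z_{N+1}=(x,0)$. They are embedded as $h_i^0=W^Ez_i\in\mathbb R^D$. Each of the $L$ layers has $H$ heads of dimension $m$:

$$
h_i^{\ell}=h_i^{\ell-1}+\sum_{t=1}^H\sum_{j=1}^N W^O_{\ell t}W^V_{\ell t}h_j^{\ell-1}\,\big\langle W^K_{\ell t}h_j^{\ell-1},\,W^Q_{\ell t}h_i^{\ell-1}\big\rangle. \tag{2}
$$

Here $W^Q_{\ell t},W^K_{\ell t},W^V_{\ell t}\in\mathbb R^{m\times D}$ and $W^O_{\ell t}\in\mathbb R^{D\times m}$ are unrestricted. As in [3], only the examples act as keys and values. The prediction $f_\theta$ is a trainable linear functional of $h^L_{N+1}$, and we identify $\theta$ with $f_\theta$.

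Each layer is cubic. Hence $f_\theta$ belongs to the space $\mathcal P_L$ of polynomials in $(X,y,x)$ of degree at most $3^L=2k+1$. This remains true with biases, positional encodings or any fixed attention mask.

We call the architecture **wide** if either of the following holds:

- $L=1$, $D\ge d+1$ and $Hm\ge d$.
- $\min(D,H)\ge(d+1)\binom{k+p}{k}$, where $p=(d+1)(d+2)/2$. Here $L$ and $m\ge1$ are arbitrary.

## 3 Theoretical Analysis: Exact Risk and the Role of Depth

We first identify the pretrained predictor, then state the main theorem and its consequences. Throughout, we write

$$
n=N+d+1,\qquad
g_j=\prod_{i=0}^{j-1}\frac{d+1+2i}{N+2i},\qquad
T_k=\sum_{j=0}^k\frac1{g_j},\qquad
B=\frac{N^3}{(N-d-7)^5}.
$$

The constant $B$ is used only when $N\ge d+8$. If $N\ge2d+14$, then $B\le32/N^2$.

### 3.1 Preliminaries and Lemmas

**Lemma 3.1 (The Best Polynomial Is Linear in the Labels).** *The risk $\mathcal L_{\mathbb P}$ has a unique minimizer $f^*$ in $\mathcal P_L$. It has the form $f^*=x^\top P(S)X^\top y$, where the entries of $P(S)$ are polynomials of degree at most $k-1$ in the entries of $S$. Moreover,*

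$$
r_{f^*}(\beta)=\sigma^2(1+d\nu)+\kappa\|\beta\|^2, \tag{3}
$$

*with $\kappa,\nu\ge0$ depending only on $(L,N,d,\lambda)$. For $L=1$, $f^*=x^\top X^\top y/(n+\lambda)$.*

*Proof sketch.* Given $X$, the labels are Gaussian. Projecting a predictor onto the functions bilinear in $(x,y)$ raises neither its risk nor its degree. Symmetry then gives the stated form. See Appendix A.1.

**Lemma 3.2 (Wide Models Attain the Best Polynomial).** *In a wide architecture, global minimizers $\theta^*$ of $\mathcal L_{\mathbb P}$ exist, and each of them computes $f^*$.*

*Proof sketch.* Gai, Li and Zhang [11] showed that $L$ layers can represent every Gram polynomial of degree $k$. Appendix A.2 gives a short proof of the masked version that we need.

**Definition 3.3 (Depth Floor).** Let $e$ be the first basis vector of $\mathbb R^d$. The depth floor is

$$
\kappa^\circ=\min_v\ \mathbb E\|e-S\,v(S)\|^2,
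$$

where $v$ ranges over the $\mathbb R^d$-valued polynomials of degree at most $k-1$ in the entries of $S$.

### 3.2 Main Theorem: Exact Worst-Case Meta-Risk

**Preview.** By (3), the adversary gains only by increasing the second moment of the tasks. Robustness therefore depends on the single number $\kappa$. One part of $\kappa$ comes from shrinkage toward the prior and disappears under broad pretraining. The other part is $\kappa^\circ$, the error made in inverting $S$ with a polynomial of bounded degree.

**Theorem 3.4 (Exact Worst-Case Meta-Risk).** *Let $L,N,d\ge1$, and let $\theta^*$ be any global minimizer of the pretraining risk in a wide depth-$L$ architecture.*

**(a) Exact risk.** *For every $\mathbb Q_0$ and $\rho>0$,*

$$
\mathcal R_\rho(\theta^*)=\underbrace{\sigma^2(1+d\nu)+\kappa M^2}_{\text{nominal risk }\mathcal L_{\mathbb Q_0}(\theta^*)}+\underbrace{\kappa\,(2M\rho+\rho^2)}_{\text{cost of the shift}}.
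$$

**(b) Cost of the prior.** *We have*

$$
\frac Nn\cdot\frac{\lambda^2}{(n+\lambda)^2}\ \le\ \kappa-\kappa^\circ\ \le\ B\lambda^2,
\qquad \nu\le\sqrt B,
$$

*where the upper bounds assume $N\ge d+8$. For $L=1$, the lower bound is an equality and $\kappa^\circ=(d+1)/n$.*

**(c) Cost of finite depth.** *We have*

$$
\frac{1}{\sqrt{\min(3^L,d)}\;T_k}\ \le\ \kappa^\circ\ \le\ \frac1{T_k},
$$

*where the upper bound assumes $N\ge d+1$. If $N\ge d+1\ge4(k-1)$, then also $\kappa^\circ\ge e^{-3k(k-1)/(d+1)}/T_k$.*

**(d) Converse.** *Every $f\in\mathcal P_L$ satisfies*

$$
\mathcal R_\rho(f)\ge\mathcal L_{\mathbb Q_0}(f)+\kappa^\circ\rho^2.
$$

*This includes every depth-$L$ linear Transformer, with any width and any weights. If $\mathbb Q_0=\mathcal N(0,\sigma_0^2I_d)$, then $\rho^2$ may be replaced by $2M\rho+\rho^2$.*

*Proof sketch.* The main work is in (b) and (c). In the Hermite basis, multiplication by $X^\top$ is the sum of a raising and a lowering operator. Their sizes are governed by the commuting operators $d+1+J$ and $N+J$, where $\|J\|\le2j$ at level $j$. This turns Definition 3.3 into a chain of quadratic problems, whose value is at most $1/T_k$. For the lower bound, we use that no predictor learns anything about a direction $u$ with $Xu=0$. A reproducing kernel transfers this failure from singular designs to Gaussian ones. See Appendix A.3.

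For $N\ge d+k$, part (c) implies

$$
\Big(\frac{d+k}{66N}\Big)^k\le\kappa^\circ\le\Big(\frac{2(d+k)}N\Big)^k. \tag{4}
$$

If $L$ is fixed and $d\to\infty$ with $N/d\to\alpha>1$, it gives the exact limit $\kappa^\circ\to(\alpha-1)/(\alpha^{k+1}-1)$.

### 3.3 Corollaries: Trade-offs Between Robustness, Depth and Sample Size

**Corollary 3.5 (Safe Radius and Depth).** *The pretrained wide model has $\rho_{\max}(\epsilon)=\sqrt{M^2+\epsilon/\kappa}-M$. If $N\ge d+8$ and $\lambda^2\le1/(BT_k)$, then*

$$
\rho_{\max}(\epsilon)\ge\sqrt{\epsilon T_k/2}-M.
$$

*No depth-$L$ model has a safe radius above $\min(3^L,d)^{1/4}\sqrt{\epsilon T_k}$.*

*Interpretation.* The upper limit involves none of $m$, $H$ and $D$, while it grows very quickly with $L$. For $d=20$ and $N=100$, the values of $T_k$ at depths $1$, $2$ and $3$ are about $5.8$, $460$ and $1.7\times10^7$.

**Corollary 3.6 (An Inflated Prior Is Minimax).** *Let $\mathbb Q_0=\mathcal N(0,\sigma_0^2I_d)$. The unique minimizer of $\mathcal R_\rho$ over $\mathcal P_L$ is the predictor obtained by pretraining a wide model with $\sigma_\beta=\sigma_0+\rho/\sqrt d$. Its worst-case risk is*

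$$
\sigma^2+\kappa^\circ(M+\rho)^2+\sigma^2d\,\zeta,
\qquad
\frac{N}{n(n+\lambda)}\le\zeta\le\sqrt B,
$$

*where the last inequality assumes $N\ge d+8$.*

*Interpretation.* In this setting, adversarial training cannot improve on ordinary pretraining with a well-chosen variance.

**Corollary 3.7 (Sample Complexity).** *Fix $d$, $L$, $\sigma$, $\epsilon>0$ and $\mathbb Q_0=\mathcal N(0,\sigma_0^2I_d)$. Let $N_\rho$ be the smallest context length for which a model trained at that length has $\mathcal R_\rho\le\sigma^2+\epsilon$. As $\rho\to\infty$:*

1. *For the best depth-$L$ model, $N_\rho=\Theta(\rho^{4/(3^L-1)})$.*
2. *For a wide model pretrained with fixed $\lambda$, $N_\rho=\Theta(\rho^2)$ if $L=1$, and $N_\rho=\Theta(\rho)$ if $L\ge2$.*

*Interpretation.* The quadratic sample cost proposed in [12] is correct for one layer only. Beyond two layers, the exponent improves further only if the pretraining tasks also become more diverse.

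### 3.4 The Role of Width

The characterization of global minimizers for $L\ge2$ uses very wide models. The rate (4) is already attainable at width $O(d)$.

**Proposition 3.8 (Narrow Models).**

1. *If $LHm<d$, every model of the form (2) has $\mathcal R_\rho\ge\mathcal L_{\mathbb Q_0}+\rho^2$.*
2. *There is an absolute constant $C$ such that, whenever $N\ge4C(d+k)$, an explicit model with $D=3d+1$, $m=d$ and $H=6$ satisfies*

$$
\mathcal R_\rho\le\sigma^2\Big(1+\frac{2d}N\Big)+\Big(\frac{C(d+k)}N\Big)^k(M+\rho)^2
\quad\text{for all }\mathbb Q_0\text{ and }\rho.
$$

### 3.5 Comparison with the Capacity-Based Bound

Consider the one-layer setting of [12] with $Hm\ge d$, and let $N$ grow with the other parameters fixed. Theorem 3.4 lowers the coefficient of $\rho^2$ in (1) from order $N^{-1/2}$ to its exact value, which is asymptotic to $(d+1)/N$. It lowers the coefficient of $\rho$ from a constant to $2M$ times the same value. With two or more layers, both coefficients have order $N^{-2}$.

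For short contexts, (1) fails. Take $d=N=20$. By part (d), every one-layer model has $\mathcal R_\rho\ge\mathcal L_{\mathbb Q_0}+\frac{21}{41}\rho^2$. The coefficient of $\rho^2$ in (1) is below $0.12$, so (1) is violated for large $\rho$. Corollary 3.5 likewise rules out the law $\rho_{\max}\gtrsim\sqrt m$.

The derivation in [12] identifies the trained layer with ridge regression. This identification cannot be exact, because one layer computes a cubic polynomial and the ridge predictor is not a polynomial. The ridge predictor also does not depend on $m$.

## 4 Discussion

### 4.1 Summary of Findings

Width, depth and task diversity have different roles. A model needs enough width to attend to all $d$ directions. Depth fixes a floor $\kappa^\circ$ that no amount of width can lower. The pretraining prior adds a term of order $\lambda^2/N^2$ to this floor.

### 4.2 Limitations and Future Work

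The identity in Theorem 3.4(a) is exact, but the general estimate of $\kappa^\circ$ leaves a gap of $\sqrt{\min(3^L,d)}$. We do not characterize the global minimizers of narrow deep models.

Our results concern exact population minimizers and do not address training dynamics. The distinction matters: Step 7 of Appendix A.3 shows that any superquadratic term in $r_f$ makes the worst-case risk infinite.

Finally, the inputs are isotropic Gaussian and only the tasks are shifted. Softmax attention and nonlinear MLP blocks are not polynomial, so the analysis does not cover them.

## 5 Conclusion

We determined the Wasserstein worst-case risk of wide pretrained linear Transformers at every depth, with a converse that covers all widths and weights. The attainable robustness is governed by the degree $3^L$. A broad Gaussian prior suffices to approach this limit. Finding the corresponding law for softmax attention remains open.

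## Appendix A. Proofs and Technical Details

We use the first fundamental theorem of invariant theory [13]: a polynomial in several vectors of $\mathbb R^N$ that is invariant under the simultaneous action of $O(N)$ is a polynomial in their inner products.

Let $\mathcal A$ be the space of polynomial maps $a:\mathbb R^{N\times d}\to\mathbb R^N$ of degree at most $2k-1$ with $a(OX)=Oa(X)$ for all $O\in O(N)$. Applying the theorem to $y^\top a(X)$ and comparing degrees in $X$ and $y$ gives

$$
\mathcal A=\{Xv(S):\deg v\le k-1\}. \tag{A.1}
$$

In particular, $\kappa^\circ=\min_{a\in\mathcal A}\mathbb E\|e-X^\top a\|^2$.

### A.1 Proof of Lemma 3.1

**Step 1: Uniqueness.** Under $\mathbb P$, the prompt $(X,y,x)$ has a positive density and finite moments of all orders. So $\mathcal L_{\mathbb P}$ is a strictly convex quadratic on the finite-dimensional space $\mathcal P_L$, and it has a unique minimizer $f^*$.

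**Step 2: Linearity.** For $f\in\mathcal P_L$, define

$$
A_{bi}(X)=\mathbb E[\partial_{x_b}\partial_{y_i}f\mid X],
\qquad
\tilde f=x^\top A(X)y.
$$

The entry $A_{bi}$ is obtained by substituting $y=X\beta+\eta$ in a polynomial of degree at most $2k-1$ and averaging over $(\beta,\eta,x)$. It is therefore a polynomial in $X$ of degree at most $2k-1$. Thus $\tilde f\in\mathcal P_L$.

Condition on $X$, and let $\xi$ be any linear form in $(\beta,\eta)$. Two Gaussian integrations by parts give

$$
\mathbb E[f\,x_b\,\xi\mid X]=\sum_iA_{bi}(X)\,\mathbb E[y_i\xi\mid X]=\mathbb E[\tilde f\,x_b\,\xi\mid X].
$$

Given $X$, the error $\tilde f-x^\top\beta$ is a sum of terms of the form $x_b\xi$. It is therefore orthogonal to $f-\tilde f$, and

$$
\mathcal L_{\mathbb P}(f)=\mathcal L_{\mathbb P}(\tilde f)+\mathbb E(f-\tilde f)^2.
$$

Taking $f=f^*$ shows that $f^*=x^\top A(X)y$.

**Step 3: Symmetry.** The pretraining problem is invariant under $(X,y)\mapsto(OX,Oy)$ for $O\in O(N)$. It is also invariant under $(X,x,\beta)\mapsto(XU^\top,Ux,U\beta)$ for $U\in O(d)$. Uniqueness gives

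$$
A(OXU^\top)=UA(X)O^\top.
$$

Hence the rows of $A$ lie in $\mathcal A$, and (A.1) gives $A=P(S)X^\top$.

With $R=I-AX$, we have

$$
r_{f^*}(\beta)=\sigma^2+\beta^\top\mathbb E[R^\top R]\beta+\sigma^2\operatorname{tr}\mathbb E[AA^\top].
$$

The matrices $\mathbb E[R^\top R]$, $\mathbb E[RR^\top]$ and $\mathbb E[AA^\top]$ commute with $O(d)$, so they are scalar. The first two have the same trace. Write the three matrices as $\kappa I$, $\kappa I$ and $\nu I$. This proves (3).

**Step 4: Reduction to one row.** The pretraining risk of $x^\top Ay$ is $\sigma^2+\sigma_\beta^2\,\mathbb E(\|I-AX\|_F^2+\lambda\|A\|_F^2)$, which separates over the rows of $A$. The first row $a_\lambda=A^\top e$ therefore satisfies

$$
a_\lambda=\arg\min_{a\in\mathcal A}\ \mathbb E\|e-X^\top a\|^2+\lambda\,\mathbb E\|a\|^2,
\qquad
\kappa=\mathbb E\|e-X^\top a_\lambda\|^2,
\qquad
\nu=\mathbb E\|a_\lambda\|^2. \tag{A.2}
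$$

For $L=1$, we have $a=Xv$ with $v$ constant. The identities $\mathbb ES=NI$ and $\mathbb ES^2=NnI$ give $v=e/(n+\lambda)$. The other rows are treated in the same way. ∎

### A.2 Proof of Lemma 3.2

Every $f_\theta$ lies in $\mathcal P_L$, so by Lemma 3.1 it suffices to realize $f^*$.

Suppose first that $L=1$ and $Hm\ge d$. Divide the $d$ input coordinates among the heads. Each head uses its coordinates as key and query, takes $y_j/(n+\lambda)$ as value, and writes to the label coordinate. Reading that coordinate of the last token gives $f^*$.

For the second case, let $G=\sum_{j\le N}z_jz_j^\top$, which has $p$ distinct entries. Reserve a hidden coordinate for each pair $(b,\mu)$, where $b\le d+1$ and $\mu$ is a monomial of degree at most $k$ in these entries. Put $k_\ell=(3^\ell-1)/2$. We arrange that, after $\ell$ layers, coordinate $(b,\mu)$ of token $i$ equals $z_{ib}\,\mu(G)$ if $\deg\mu\le k_\ell$, and equals zero otherwise.

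The embedding achieves this for $\ell=0$. A monomial with $k_\ell<\deg\mu\le3k_\ell+1=k_{\ell+1}$ factors as $\mu_1\mu_2\mu_3G_{cc'}$, with each $\deg\mu_s\le k_\ell$. A one-dimensional head with query $(b,\mu_1)$, key $(c,\mu_2)$ and value $(c',\mu_3)$ outputs $z_{ib}\,\mu(G)$. We write this output to coordinate $(b,\mu)$, using one head for each new coordinate.

Finally, $P(S)X^\top y$ has degree at most $k$ in $G$. So $f^*$ is a linear functional of $h^L_{N+1}$. ∎

### A.3 Complete Proof of Theorem 3.4

**Step 1: The worst-case distribution.** By Minkowski's inequality, every $\mathbb Q$ in the Wasserstein ball has $\mathbb E_{\mathbb Q}\|\beta\|^2\le(M+\rho)^2$. Equality holds for the image of $\mathbb Q_0$ under $\beta\mapsto(1+\rho/M)\beta$, or under a translation of length $\rho$ if $M=0$. Together with (3) and Lemma 3.2, this proves (a).

**Step 2: Two identities in the Hermite basis.** For a polynomial $q$ in $X$, put $\widehat q(X)=\mathbb E_{X'}\,q(X+X')$, where $X'$ is a standard Gaussian matrix. This map sends the Hermite polynomial $\mathrm{He}_\alpha$ to the monomial $X^\alpha$. It is thus a degree-preserving bijection, and

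$$
\mathbb E[qq']=\langle\widehat q,\widehat{q'}\rangle_*,
\qquad\text{where }\langle X^\alpha,X^{\alpha'}\rangle_*=\alpha!\,\delta_{\alpha\alpha'}.
$$

We extend this inner product to vectors by summing over coordinates. The adjoint of multiplication by $X_{ib}$ is $\partial_{ib}=\partial/\partial X_{ib}$. Gaussian integration by parts gives $\widehat{X_{ib}q}=(X_{ib}+\partial_{ib})\widehat q$. The transform commutes with $O(N)$, so it maps $\mathcal A$ onto itself.

Let $\mathcal V_j$ be the space of $\mathbb R^d$-valued functions of $X$ whose coordinates are homogeneous polynomials of degree $j$ in $S$. For $v\in\mathcal V_j$, define

$$
(Jv)_b=\sum_{i,c}X_{ic}\,\partial_{ib}v_c.
$$

By the chain rule, $\partial_{ib}v_c=\sum_sX_{is}\Psi^c_{sb}$, where each $\Psi^c$ is a symmetric matrix that is homogeneous of degree $j-1$ in $S$. Hence $(Jv)_b=\sum_{c,s}S_{cs}\Psi^c_{sb}$, and $J$ maps $\mathcal V_j$ to itself. The product rule gives

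$$
\sum_i\partial_{ib}(Xv)_i=\big((N+J)v\big)_b. \tag{A.3}
$$

Since $\sum_b\partial_{ib}S_{bc}=(d+1)X_{ic}$ and $\Psi^c$ is symmetric, it also gives

$$
\sum_b\partial_{ib}(Sv)_b=(d+1)(Xv)_i+\sum_sX_{is}\sum_{b,c}S_{cb}\Psi^c_{bs}=\big(X(d+1+J)v\big)_i. \tag{A.4}
$$

Moving multiplication by $X_{ib}$ across the inner product and using (A.3) and (A.4), we obtain for $v,v'\in\mathcal V_j$

$$
\langle Xv,Xv'\rangle_*=\langle v,(N+J)v'\rangle_*,
\qquad
\|Sv\|_*^2=\langle v,(N+J)(d+1+J)v\rangle_*. \tag{A.5}
$$

The first identity shows that $J$ is self-adjoint. By Cauchy–Schwarz and Euler's identity for homogeneous polynomials,

$$
|\langle v,Jv\rangle_*|=\Big|\sum_{i,b,c}\langle\partial_{ic}v_b,\partial_{ib}v_c\rangle_*\Big|\le\sum_{i,b,c}\|\partial_{ic}v_b\|_*^2=2j\|v\|_*^2. \tag{A.6}
$$

**Step 3: A chain of quadratic problems.** Assume $N\ge d+1$. A generic $X$ has full column rank, so $v\mapsto Xv$ is injective. By (A.5), $N+J\succ0$, and then $d+1+J\succeq0$.

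Define $\Gamma_j:\mathcal V_j\to\mathcal V_{j+1}$ by $\Gamma_jw=S\,(N+J)^{-1}w$. By (A.5),

$$
\Gamma_j^*\Gamma_j=(d+1+J)(N+J)^{-1}.
$$

The function $t\mapsto(d+1+t)/(N+t)$ is nondecreasing for $t>-N$. So (A.6) gives

$$
\Gamma_j^*\Gamma_j\preceq\gamma_j:=\frac{d+1+2j}{N+2j}. \tag{A.7}
$$

For $a\in\mathcal A$, write $\widehat a=\sum_{j<k}Xv_j$ with $v_j\in\mathcal V_j$, and set $w_j=(N+J)v_j$. As $a$ ranges over $\mathcal A$, the $w_j\in\mathcal V_j$ are arbitrary. By (A.3),

$$
\widehat{X^\top a}=\sum_{j<k}(w_j+\Gamma_jw_j). \tag{A.8}
$$

The spaces $\mathcal V_j$ are mutually orthogonal. Therefore

$$
\kappa^\circ=\min_{w_0,\dots,w_{k-1}}\ \sum_{j<k}\|u_j-w_j\|_*^2+\|u_k\|_*^2,
\qquad u_0=e,\quad u_{j+1}=-\Gamma_jw_j.
$$

We minimize backward in $j$. The optimal cost from level $j$ onward is $\langle u_j,F_ju_j\rangle_*$, starting from $F_k=I$. With $C_j=\Gamma_j^*F_{j+1}\Gamma_j\succeq0$, the minimizer and the cost at level $j$ are given by

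$$
w_j=(I+C_j)^{-1}u_j,
\qquad
F_j=C_j(I+C_j)^{-1}. \tag{A.9}
$$

If $F_{j+1}\preceq q_{j+1}$ for a scalar $q_{j+1}>0$, then (A.7) gives $F_j\preceq q_j$, where

$$
\frac1{q_j}=1+\frac1{\gamma_jq_{j+1}}.
$$

Starting from $q_k=1$, we get $1/q_0=T_k$. Hence $\kappa^\circ\le1/T_k$.

Suppose in addition that $d+1\ge4(k-1)$. For $j<k$, the other side of (A.6) gives

$$
\Gamma_j^*\Gamma_j\succeq\frac{d+1-2j}{N-2j}\ge\gamma_j\,\frac{d+1-2j}{d+1+2j}\ge\gamma_j\exp\Big(-\frac{6j}{d+1}\Big).
$$

Here we used $(1-t)/(1+t)\ge\exp(-3t)$ on $[0,1/2]$. The same recursion, with the inequalities reversed, gives $1/\kappa^\circ\le T_k\exp\big(3k(k-1)/(d+1)\big)$.

**Step 4: A lower bound from singular designs.** Now let $N$ be arbitrary. By rotation invariance, for each basis vector $e_b$ there is $a^{(b)}\in\mathcal A$ with $\mathbb E\|e_b-X^\top a^{(b)}\|^2=\kappa^\circ$. Put

$$
R(X)=I-X^\top[a^{(1)},\dots,a^{(d)}].
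$$

Then $\deg R\le2k$ and $\mathbb E\|R\|_F^2=d\kappa^\circ$. For a unit vector $u$, we have $u^\top R(X)u=1$ whenever $Xu=0$.

Let $\psi_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^N$, and put $\phi=\sum_{|\alpha|\le2k}\psi_\alpha(0)\psi_\alpha$. Under the standard Gaussian measure, $\mathbb E[\phi q]=q(0)$ for every polynomial $q$ of degree at most $2k$. The vector $Xu$ is standard Gaussian and independent of $X(I-uu^\top)$. Conditioning on the latter gives

$$
\mathbb E\big[\phi(Xu)\,u^\top R(X)u\big]=1.
$$

Average over $u$ uniform on the unit sphere, and set $K(X)=\mathbb E_u[\phi(Xu)uu^\top]$. Then $\mathbb E\operatorname{tr}(KR)=1$, and Cauchy–Schwarz gives

$$
1/\kappa^\circ\le d\,\mathbb E\|K\|_F^2.
$$

To compute this norm, take independent uniform $u,u'$ and put $t=\langle u,u'\rangle$. We use three standard identities:

$$
\mathbb E_X[\psi_\alpha(Xu)\psi_{\alpha'}(Xu')]=\delta_{\alpha\alpha'}t^{|\alpha|},
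\qquad
\sum_\alpha\psi_\alpha(0)^2s^{|\alpha|}=(1-s^2)^{-N/2},
\qquad
\mathbb E\,t^{2j+2}=\prod_{i=0}^{j}\frac{2i+1}{d+2i}.
$$

They give

$$
d\,\mathbb E\|K\|_F^2=d\,\mathbb E\big[t^2\phi(Xu)\phi(Xu')\big]=\sum_{j=0}^k\ \prod_{i<j}\frac{(N+2i)(2i+3)}{(2i+2)(d+2+2i)}.
$$

The $j$th term equals $g_j^{-1}\prod_{i<j}c_i$, where

$$
c_i=\frac{(2i+3)(d+1+2i)}{(2i+2)(d+2+2i)}
\qquad\text{and}\qquad
c_i^2\le\frac{(2i+3)(d+2i)}{(2i+1)(d+2i+2)}.
$$

The last inequality is equivalent to $1-(2i+2)^{-2}\le1-(d+1+2i)^{-2}$, which holds for $d\ge1$. The upper bounds telescope, so for $j\le k$,

$$
\prod_{i<j}c_i^2\le\frac{(2j+1)d}{d+2j}\le\min(3^L,d).
$$

This completes the proof of (c).

**Step 5: The effect of the prior.** Give $\mathcal A$ the Gaussian $L^2$ inner product, and let $\mathcal Ta=X^\top a$. This operator is injective, since $Sv=0$ implies $\|Xv\|^2=v^\top Sv=0$. Take a singular value decomposition $\mathcal Ta_l=\sqrt{s_l}\,b_l$ with $s_l>0$, and put $\omega_l=\langle e,b_l\rangle^2$.

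Since $Xe\in\mathcal A$, we have $\mathcal T^*e=Xe$. Therefore

$$
\sum_l\omega_l=1-\kappa^\circ,
\qquad
\sum_l\omega_ls_l=\mathbb E\|Xe\|^2=N.
$$

Solving (A.2) in this basis gives

$$
\kappa=\kappa^\circ+\sum_l\omega_l\frac{\lambda^2}{(s_l+\lambda)^2},
\qquad
\nu=\sum_l\omega_l\frac{s_l}{(s_l+\lambda)^2}. \tag{A.10}
$$

Taking $v=e/n$ in Definition 3.3 shows that $1-\kappa^\circ\ge N/n$. For any positive, decreasing, convex function $\varphi$, Jensen's inequality now gives

$$
\sum_l\omega_l\varphi(s_l)\ge(1-\kappa^\circ)\,\varphi\Big(\frac N{1-\kappa^\circ}\Big)\ge\frac Nn\varphi(n). \tag{A.11}
$$

This proves the lower bound in (b). For $L=1$, the formulas for $\mathbb ES$ and $\mathbb ES^2$ show that every $s_l$ equals $n$. Then $\sum_l\omega_l=N/n$, which gives both one-layer claims.

For the upper bounds in (b), it suffices to prove

$$
\sum_l\omega_ls_l^{-2}\le B. \tag{A.12}
$$

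Indeed, (A.10) then gives $\kappa-\kappa^\circ\le B\lambda^2$, and Cauchy–Schwarz gives $\nu\le\sum_l\omega_l/s_l\le\sqrt B$.

**Step 6: Proof of (A.12).** Assume $N\ge d+8$, and put $\delta=N-d-1$. The minimizer of $\mathbb E\|e-\mathcal Ta\|^2$ is $a^\circ=\sum_ls_l^{-1/2}\langle e,b_l\rangle a_l$. Let $v_j^\circ$ and $w_j^\circ$ be its coordinates from Step 3. By (A.7) and (A.9), $\|w_j^\circ\|_*^2\le g_j$. Since $N+J\succeq\delta$, we get $\|v_j^\circ\|_*\le\sqrt{g_j}/\delta$.

Define $\chi_j\in\mathcal V_j$ backward by $\chi_k=0$ and $\chi_j=v_j^\circ-\Gamma_j^*\chi_{j+1}$. Let $\chi$ be the polynomial with $\widehat\chi=\sum_j\chi_j$. For every $a\in\mathcal A$, equations (A.8) and (A.5) give

$$
\langle\chi,\mathcal Ta\rangle=\sum_{j<k}\langle\chi_j+\Gamma_j^*\chi_{j+1},w_j\rangle_*=\sum_{j<k}\langle v_j^\circ,(N+J)v_j\rangle_*=\langle a^\circ,a\rangle.
$$

Taking $a=a_l$ yields $\langle\chi,b_l\rangle=\langle e,b_l\rangle/s_l$. By Bessel's inequality, $\sum_l\omega_ls_l^{-2}\le\sum_j\|\chi_j\|_*^2$. Unrolling the recursion and using (A.7),

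$$
\|\chi_j\|_*\le\sum_{i=j}^{k-1}\sqrt{\frac{g_i}{g_j}}\,\frac{\sqrt{g_i}}{\delta}=\frac1{\delta\sqrt{g_j}}\sum_{i=j}^{k-1}g_i.
$$

Put $N_j=N+2j$, so that $N_jg_{j+1}=(N_j-\delta)g_j$. Then

$$
N_{j-1}g_j-N_jg_{j+1}=(\delta-2)g_j,
$$

$$
N_{j-1}^3g_j-N_j^3g_{j+1}=\big((\delta-6)N_j^2+12N_j-8\big)g_j\ge(\delta-6)N_j^2g_j.
$$

Summing these relations gives $\sum_{i\ge j}g_i\le N_jg_j/(\delta-2)$ and $\sum_jN_j^2g_j\le N^3/(\delta-6)$. Hence

$$
\sum_j\|\chi_j\|_*^2\le\frac{N^3}{\delta^2(\delta-2)^2(\delta-6)}\le B.
$$

This completes the proof of (b).

**Step 7: The converse.** For $f\in\mathcal P_L$, the task risk $r_f$ is a nonnegative polynomial in $\beta$.

Suppose that its degree exceeds two. Its leading homogeneous part is nonnegative and nonzero, so $r_f(tu)/t^2\to\infty$ for some unit vector $u$. For large $t$, let

$$
\mathbb Q_t=(1-\pi_t)\mathbb Q_0+\pi_t\delta_{tu},
\qquad
\pi_t=\frac{\rho^2}{(M+t)^2}.
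$$

Then $\mathcal W_2^2(\mathbb Q_t,\mathbb Q_0)\le\pi_t\,\mathbb E_{\mathbb Q_0}\|\beta-tu\|^2\le\rho^2$, while $\mathcal L_{\mathbb Q_t}(f)\ge\pi_t\,r_f(tu)\to\infty$. So $\mathcal R_\rho(f)=\infty$, and (d) holds.

Otherwise, write $r_f(\beta)=\beta^\top\Omega\beta+b^\top\beta+c$ with $\Omega$ symmetric. Apply Lemma 3.1 and (A.10) to the prior $\mathcal N(0,\tau^2I_d)$. They give

$$
\tau^2\operatorname{tr}\Omega+c\ge d\tau^2\kappa^\circ\quad\text{for every }\tau>0.
$$

Thus $\operatorname{tr}\Omega\ge d\kappa^\circ$. Let $u$ be a top unit eigenvector of $\Omega$. The two translations of $\mathbb Q_0$ by $\pm\rho u$ increase the risk on average by $\rho^2u^\top\Omega u\ge\kappa^\circ\rho^2$.

If $\mathbb Q_0=\mathcal N(0,\sigma_0^2I_d)$, use instead the distribution $\mathcal N(0,(\sigma_0+\rho/\sqrt d)^2I_d)$. It lies in the ball and increases the risk by $(2M\rho+\rho^2)\operatorname{tr}\Omega/d$. This proves (d). ∎

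### A.4 Proofs of (4) and the Corollaries

**Inequality (4).** For the upper bound, $\kappa^\circ\le g_k\le\big((d+2k)/N\big)^k$. For the lower bound, the $g_j$ are nonincreasing, so

$$
\sqrt{3^L}\,T_k\le\sqrt{2k+1}\,(k+1)/g_k\le4^k/g_k.
$$

Since $k!\ge(k/2.75)^k$, we also have $g_k\ge\max(d^k,k!)/(3N)^k\ge\big((d+k)/(16.5N)\big)^k$. ∎

**Corollary 3.5.** Solving $\kappa(2M\rho+\rho^2)=\epsilon$ gives the formula. The hypothesis on $\lambda$ gives $\kappa\le2/T_k$ by (b) and (c). For an arbitrary model, (d) gives $\rho_{\max}\le\sqrt{\epsilon/\kappa^\circ}$, and (c) gives the stated limit. ∎

**Corollary 3.6.** With the stated $\sigma_\beta$, the prior $\mathbb P$ lies in the ball and has second moment $(M+\rho)^2$. For every $f\in\mathcal P_L$,

$$
\mathcal R_\rho(f)\ge\mathcal L_{\mathbb P}(f)\ge\mathcal L_{\mathbb P}(f^*)=\mathcal R_\rho(f^*).
$$

The middle inequality is strict unless $f=f^*$. Since $\lambda(M+\rho)^2=d\sigma^2$, equation (A.10) gives the stated value with $\zeta=\sum_l\omega_l/(s_l+\lambda)$. The bounds on $\zeta$ follow from (A.11) and (A.12). ∎

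**Corollary 3.7.** The sum $T_k$ is a polynomial of degree $k$ in $N$ with positive coefficients. By (b) and (c), we have $\kappa^\circ\gtrsim N^{-k}$ for all $N\ge1$, and $\kappa\gtrsim N^{-\min(k,2)}$ when $\lambda$ is fixed. Matching upper bounds hold for $N\ge2d+14$, where also $\nu,\zeta\le6/N$. Substitute these estimates in Corollary 3.6 and Theorem 3.4(a). ∎

### A.5 Proof of Proposition 3.8

**Part 1.** Since $LHm<d$, some unit vector $u\in\mathbb R^d$ satisfies $W^Q_{\ell t}W^E(u,0)=0$ for all $\ell$ and $t$. By induction over the layers, replacing $x$ by $x+su$ adds $sW^E(u,0)$ to the last token and changes nothing else. Thus $f(X,y,x+su)=f(X,y,x)+cs$ for a constant $c$.

The variable $u^\top x$ is independent of the rest of the prompt, so $r_f(\beta)\ge(c-u^\top\beta)^2$. In the notation of Step 7, either $\mathcal R_\rho=\infty$ or $u^\top\Omega u\ge1$. In the second case, translate $\mathbb Q_0$ by $\pm\rho u$.

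**Part 2.** We use a third-order Newton–Schulz iteration, in the spirit of [6, 7]. Put $Y=I-S/N$. After $\ell$ layers, let

$$
R=Y^{k_\ell},\qquad P=\frac1N\sum_{j<k_\ell}Y^j,\qquad\text{so that }SP=I-R.
$$

Token $i$ stores $(x_i,Rx_i,Px_i,\tilde y_i)$, where $\tilde y_i=y_i-x_i^\top PX^\top y$, with $x_{N+1}=x$ and $y_{N+1}=0$. For $\ell=0$ this is a linear embedding. Using $k_{\ell+1}=3k_\ell+1$ and $\sum_{j\le N}x_j\tilde y_j=RX^\top y$, the next values are

$$
\begin{aligned}
R'&=R-PS(I+R)R-RSR^2/N,\\
P'&=3P+R/N-PSP(2I+R)-RSP(I+R)/N,\\
\tilde y_i'&=\tilde y_i-x_i^\top\big(P(I+R)+R^2/N\big)\textstyle\sum_{j\le N}x_j\tilde y_j.
\end{aligned}
$$

For $U_1,U_2,U_3\in\operatorname{span}(I,R,P)$, one head of dimension $d$ computes either $U_1SU_2U_3x_i$ or $x_i^\top U_1U_2\sum_jx_j\tilde y_j$. The update therefore consists of six heads added to a fixed invertible linear map $\Lambda$ of the token. This map replaces $Px_i$ by $3Px_i+Rx_i/N$. Storing $\Lambda^{-\ell}h_i^\ell$ in place of $h_i^\ell$ puts the update in the form (2).

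The output $-\tilde y_{N+1}=x^\top PX^\top y$ has task risk

$$
\sigma^2+\sigma^2\,\mathbb E\operatorname{tr}\big(P(I-R)\big)+\mathbb E\|R\beta\|^2.
$$

By [14], with probability at least $1-2\exp(-t^2/2)$, all singular values of $X$ lie within $\sqrt d+t$ of $\sqrt N$. Let $\Delta$ be the largest distance from $1$ of a singular value of $X/\sqrt N$. Integrating the tail gives $(\mathbb E\Delta^{4k})^{1/4k}=O(\sqrt{(d+k)/N})$. Since $\|Y\|\le2\Delta+\Delta^2$, there is an absolute $C\ge1$ such that

$$
\mathbb E\|R\|^2=\mathbb E\|Y\|^{2k}\le\big(C(d+k)/N\big)^k\quad\text{for }N\ge d+k.
$$

If $N\ge4C(d+k)$, Hölder's inequality gives $\mathbb E\|Y\|^j\le2^{-j}$ for $j\le2k$. Hence

$$
\mathbb E\operatorname{tr}\big(P(I-R)\big)\le\frac dN\sum_{j<2k}2^{-j}\le\frac{2d}N.
$$

The bound $\mathbb E_{\mathbb Q}\|\beta\|^2\le(M+\rho)^2$ finishes the proof. ∎

## Appendix B. Related Work

**Robustness of ICL.** The problem and the worst-case meta-risk come from [12], which is the closest earlier work. Ma, Wang and Samworth [15] treat task shifts of bounded $\chi^2$-divergence. Liu et al. [16] give Wasserstein excess-risk upper bounds for general pretraining objectives, and Kumano [17] studies adversarially trained linear Transformers on Gaussian mixtures. Nguyen et al. [18] show that Wasserstein-robust mean-square estimation has a saddle point formed by an affine estimator and a Gaussian prior. Corollary 3.6 follows that idea, with a random design and a constraint on depth.

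**Depth in linear attention.** The one-layer predictor in Lemma 3.1 is known [3, 4, 5]. Fast Newton-type constructions appear in [6, 7]. Gatmiry et al. characterize global minimizers for looped models with restricted weights [8]. They also prove depth lower bounds, in terms of the condition number, for constant accuracy on worst-case designs [9]. The fragility of deep models found in [9] concerns shifts of the input covariance, so it is compatible with our results. Bordelon, Letey and Pehlevan [10] derive depth scaling laws for a reduced parametrization in proportional limits.

Gai, Li and Zhang [11] prove that Gram polynomials of degree $k$ require depth exactly $\lceil\log_3(2k+1)\rceil$. The degree bound and the representation step in Lemma 3.2 are therefore not new. Our contribution is statistical: we identify which polynomial pretraining selects, and we bound its risk from both sides at finite $N$, $d$ and $L$.

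**Polynomial estimators.** The limit $1/\sum_{j\le k}\alpha^j$ is the known optimal error of scalar residual polynomials under the Marchenko–Pastur law. It arises in average-case optimization [19] and in the analysis of chain-of-thought Transformers [20]. Theorem 3.4(c) is non-asymptotic, allows the degree to grow, and covers arbitrary polynomials in the data.

Hermite expansions are a standard tool for low-degree estimation [21], and Semerjian [22] combines polynomial estimators with orthogonal invariance. Step 4 of Appendix A.3 adapts the low-degree calculation for the negatively spiked Wishart model [23]. The inner product $\langle\cdot,\cdot\rangle_*$ is the classical Fischer–Bargmann product, and $J$ is built from the polarization operators of invariant theory [13].
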